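# When Can Spectral Weighting Beat Adaptive Conformal Inference? The Break-Even Pool Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many past residuals are needed before spectral similarity weights can improve on adaptive conformal inference (ACI)? In the worst case, of the order of $(\ell/\log\ell)^{(K+1)/3}$, when the features are $K\ge3$ normalised band powers of a window of length $\ell$. The residual law is assumed Lipschitz in these features, which are computed from the stream itself, and no stationarity or mixing is assumed. For a fixed Lipschitz constant and a pool of $m\ge\ell$ observations, the minimax conditional coverage error has exact order $\min\{(\log\ell/\ell)^{1/3},\,m^{-1/(K+1)}\}$. ACI attains the first term without seeing a feature. Below the break-even pool no kernel, gate or other use of the features has a better rate. Above it a similarity-weighted rule has a better rate than every method that sees only residuals. The logarithm is necessary and comes from two tones that beat at a band edge. The same threshold governs the interval score.

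**Keywords:** conformal prediction; conditional coverage; minimax rate; periodogram; spectral leakage

**MSC 2020 classes:** 62G15; 62C20; 62M15

## 1 Introduction

Suppose the model behind drift-aware spectral conformal prediction (DASC) is true, so that the law of the next residual is a Lipschitz function of the band powers of the latest window. How long must the calibration pool be before a method that reads those band powers can beat one that ignores them? For $K$ bands, window length $\ell$ and Lipschitz constant $L$, the minimax answer is

$$
m_*=L^{2(K-2)/3}\Bigl(\frac{\ell}{\log\ell}\Bigr)^{(K+1)/3}. \tag{1}
$$

For the six bands of DASC this is $L^{8/3}(\ell/\log\ell)^{7/3}$. The threshold increases with $L$: a stronger dependence on the features delays the point at which they pay.

The question comes from the evaluation of Opoku and Banahene (2026a). They found that DASC with the projected update had no width advantage over tuned ACI, and that a faster ACI step could imitate the spectral weights. Their explanation uses two alternating Gaussian regimes and an infinite pool. It leaves open whether a better kernel, gate or algorithm would have succeeded.

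Two rates compete:

$$
\varepsilon_{\rm rec}=\Bigl(\frac{L\log\ell}{\ell}\Bigr)^{1/3},\qquad
\varepsilon_{\rm sim}=\Bigl(\frac{L^{K-1}}{m}\Bigr)^{1/(K+1)}. \tag{2}
$$

The first belongs to recency. A sliding window changes slowly, so recent residuals already have similar features. The second belongs to similarity, and requires earlier visits to the same part of a $(K-1)$-dimensional feature space. The rates are equal at $m=m_*$.

**Contributions.**

1. *A speed limit for band features.* Over $n\le\ell$ steps the features move by at most a constant times $(n/\ell)\log(e\ell/n)$ in root mean square (Lemma 1).
2. *Guarantees for features computed from the stream.* Equal-weight ACI has conditional coverage error of order $\varepsilon_{\rm rec}$ around the target $1-\alpha$ (Theorem 1). A similarity-weighted rule attains $\varepsilon_{\rm sim}$ with no logarithmic loss (Theorem 2).
3. *Matching lower bounds.* Methods that see only residuals cannot improve on $\varepsilon_{\rm rec}$, whatever their memory. No method with pool $m$ can improve on the smaller of the two rates (Theorem 3). The main step builds a bounded stream whose features travel at speed $\log\ell/\ell$ and keep entering unvisited regions.
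4. *The break-even pool.* These bounds give (1), both for conditional coverage and for the interval score (Theorem 4).

The cube-root rate under drift and the nonparametric rate in fixed dimension are classical. The new results concern what a sliding periodogram allows: its exact speed, and the range of pools over which observing it cannot improve the worst-case rate.

Section 2 reviews earlier work and Section 3 defines the methods. Section 4 states the results, Section 5 their limits and Section 6 the conclusion.

## 2 Related work

**Spectral weighting.** Opoku and Banahene (2026a, Theorem 1) bound coverage around the moving level $1-\alpha_t$. They assume independent residuals given the feature path, and point out that their forecasters cannot satisfy this exactly. They also remark that one observation has influence of order $1/\ell$ on a feature, which is the starting point for Lemma 1. Opoku and Banahene (2026b) obtain the rate $m^{-1/(d+2)}$, up to a logarithm, for $d$-dimensional exogenous features under an assumed bound on the effective sample size. They observe on real series that the weights resemble a recency kernel.

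**Online conformal inference under drift.** ACI is due to Gibbs and Candès (2021). Cube-root rates under slow drift are known in learning theory (Barve and Long, 1997). Halkiewicz (2026) shows that rolling conformal prediction is minimax under Hölder drift, and Liang, Ren and Chen (2026) bound training-conditional regret from above and below. Those models let the law vary with time. Here it must be one fixed function of an observed feature, so their lower bounds do not transfer.

**Localised calibration.** The Lipschitz condition follows Guan (2023). Min, Peng and Zou (2026) and Conrad et al. (2026) give nonparametric conditional coverage rates for localised methods on independent data. Lai and Raskutti (2026) combine localisation with ACI and study long-run coverage. The classical lower bound behind the nonparametric rate (Stone, 1982) spreads the covariates freely, which a sliding window cannot do. For $K=6$, $m=\ell$ and fixed $L$, that rate is $\ell^{-1/7}$, while the true rate here is $(\log\ell/\ell)^{1/3}$.

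**Borrowed ideas.** The contrast between smoothing in time and smoothing in state appears in Fan, Fan and Jiang (2007). Partitions refined as data arrive are standard in online regression (Kpotufe and Orabona, 2013). Logarithms from sharp cut-offs in both time and frequency are familiar from Landau and Widom (1980). The lower bound uses the hypercube method of Assouad (1983), and charges limited memory by its entropy in the spirit of Shamir (2014).

## 3 Methods under comparison

### 3.1 Setting and notation

The stream is $(Y_t)_{t>-\ell}$, with history $\mathcal H_t$. For $t\ge1$ the forecast $\widehat f_t$ is $\mathcal H_{t-1}$-measurable and $R_t=|Y_t-\widehat f_t|$. A method reports $[\widehat f_t-q_t,\widehat f_t+q_t]$, and $E_t=\mathbf 1\{R_t>q_t\}$. Fix $\alpha\in(0,1)$. With $F_t(r)=\mathbb P\{R_t\le r\mid\mathcal H_{t-1}\}$, the conditional coverage error and its averages are

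$$
e_t=F_t(q_t)-(1-\alpha),\qquad
\mathcal R_p=\Bigl(\frac1T\sum_{t=1}^T\mathbb E|e_t|^p\Bigr)^{1/p},\quad p=1,2 .
$$

Upper bounds are proved for $\mathcal R_2$ and lower bounds for $\mathcal R_1\le\mathcal R_2$. The Euclidean norm is written $\|\cdot\|$.

### 3.2 Spectral features

The features are those of DASC. Take $0=k_0<\dots<k_K=\lfloor\ell/2\rfloor$ such that the bands $B_b=\{k_{b-1}+1,\dots,k_b\}$ differ in size by at most one. For $w\in\mathbb R^\ell$ put

$$
Q_b(w)=\frac2\ell\sum_{k\in B_b}\Bigl|\sum_{j=0}^{\ell-1}w_je^{-2\pi ijk/\ell}\Bigr|^2,\qquad
A(w)=\Bigl(\frac{Q_b(w)}{|B_b|}\Bigr)_{b\le K},\qquad
\Phi(w)=\frac{A(w)}{\|A(w)\|},
$$

with $\Phi(w)=0$ if $A(w)=0$. The feature at time $t$ is $S_t=\Phi(W_t)$, where $W_t=(Y_{t-\ell},\dots,Y_{t-1})$.

Write $Q_b(w)=\langle P_bw,w\rangle$ with $P_b$ symmetric. The band edges are $\vartheta_b=\pi(2k_b+1)/\ell$, and $d=K-1$.

### 3.3 Two classes of methods

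A method is *residual-only* if $q_t$ is a function of $t$ and $R_1,\dots,R_{t-1}$. Its memory is unlimited. Rolling, decay-weighted and PID-style calibration are examples.

So is *ACI with pool $m$*. It takes the empirical $(1-\alpha_t)$-quantile of the last $\min(m,t-1)$ residuals, with $q_1=0$, $\alpha_1=\alpha$ and

$$
\alpha_{t+1}=\alpha_t+\gamma(\alpha-E_t).
$$

The free update uses the whole line when $\alpha_t\le0$ and the empty set when $\alpha_t\ge1$, which keeps $\alpha_t$ in $[-\gamma,1+\gamma]$. The projected update projects onto an interval $[\alpha_{\min},\alpha_{\max}]\subset(0,1)$ that contains $\alpha$.

A method *has pool $m$* if $q_t$ is any function of $t$, the last $m+\ell$ observations and forecasts, the current forecast, and a register of at most $m^{1/3}$ bits. The register starts from a fixed value and may be updated in any way from the same inputs and $Y_t$.

This class contains spectral ACI and DASC for every kernel and gate, when $m$ is large and $\gamma\ge1/m$. Indeed, at a given time the free level takes $O(1/\gamma)$ values, and so does the projected level for fixed rational $\alpha$. For $m=T$ the class contains every method. Both classes may use independent randomisation.

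## 4 Theory

Throughout,

$$
K\ge3,\qquad M\ge5,\qquad 1\le L\le\ell/\log\ell,\qquad \ell\ge\ell_0,\qquad T\ge\ell .
$$

The positive constants $c$, $C$, $\ell_0$ and those in $O(\cdot)$ and $\asymp$ depend only on $K$, $\alpha$ and the numbers $M$, $\kappa$ below. Put $h=\lceil\varepsilon_{\rm rec}^{-2}\rceil$. Proofs not given in the text are in Appendix A.

### 4.1 The model

**Assumption 1 (One-step Lipschitz model).**

(i) $F_t=F(\cdot\mid S_t)$ for a family of continuous distribution functions with $\sup_r|F(r\mid s)-F(r\mid s')|\le L\|s-s'\|$.

(ii) For some scale $\varsigma>0$, $\mathbb E(Y_t-Y_s)^4\le M^4\varsigma^4$ whenever $|t-s|\le\ell$. The empirical variance $V_t$ of $W_t$ satisfies $\mathbb P\{V_t<\varsigma^2\}\le\ell^{-2}$.

**Assumption 2 (Comparable densities; used only where stated).** The laws $F(\cdot\mid s)$ have densities on a common interval $[0,\eta]$. Any two values of these densities have ratio at most $\kappa$, where $\kappa\ge2$.

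**Remark 1 (Status of Assumption 1).** Part (i) conditions only on the past, so it can hold exactly with any forecaster: draw $R_t$ from $F(\cdot\mid S_t)$ and set $Y_t=\widehat f_t\pm R_t$. Part (ii) prevents a few observations from dominating a window.

### 4.2 How fast the features move

**Lemma 1 (Speed limit).** *Under Assumption 1(ii), for $t\ge1$ and $1\le n\le\ell$,*

$$
\Bigl(\mathbb E\max_{0\le j\le n}\|S_{t+j}-S_t\|^2\Bigr)^{1/2}\le C\,\frac n\ell\log\frac{e\ell}n .
$$

The factor $n/\ell$ is the share of the window that is replaced. The logarithm arises because a sharp band edge couples two observations with strength inverse to their distance.

### 4.3 What ACI achieves without the features

The next lemma replaces independence given the feature path. It uses the transform of Rosenblatt (1952).

**Lemma 2 (Reduction to uniform variables).** *Under Assumption 1(i), $U_t=F_t(R_t)$ is uniform and independent of $\mathcal H_{t-1}$. Let $J$ be a finite non-empty set of times, possibly random. Let $\widehat F_J$ be the empirical distribution function of $(R_i)_{i\in J}$, and $D(J)$ the Kolmogorov distance between that of $(U_i)_{i\in J}$ and the uniform law. Then for every $s$,*

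$$
\sup_r|\widehat F_J(r)-F(r\mid s)|\le D(J)+L\max_{i\in J}\|S_i-s\| .
$$

*Proof.* The first claim follows from the continuity of $F_t$. Write $\Lambda$ for the last term of the display. If $R_i\le r$, then $U_i\le F(r\mid s)+\Lambda$. If $U_i<F(r\mid s)-\Lambda$, then $R_i\le r$. Average both implications over $J$. ∎

**Theorem 1 (Conditional coverage of ACI).** *Under Assumption 1, ACI satisfies $\mathcal R_2\le C\varepsilon_{\rm rec}$ in each of the following cases.*

*(a) The pool is $h$, the step satisfies $0\le\gamma\le1/h$, and the update is free or projected.*

*(b) Assumption 2 holds, the pool is any $m\ge h$, and $\gamma=1/h$. The update is free, or projected onto an interval that contains $[\alpha/\kappa,\kappa\alpha]$.*

In words, either a short pool or a suitable step makes ACI track the conditional quantile. In case (b) the pool may mix many regimes, and the level alone corrects for them.

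*Relation to earlier work.* Opoku and Banahene (2026a, Section 4.7) explain by an averaged recursion why a faster step can replace localisation. Part (b) proves a statement of this kind for the stochastic algorithm, with empirical quantiles and features computed from the stream.

### 4.4 What similarity weights achieve

For $j\ge0$, partition $\mathbb R^K$ into cubes of side $2^{-j}/L$, called cubes of depth $j$. At time $t$, let $j_t$ be the largest $j$ such that the depth-$j$ cube of $S_t$ contains at least $4^j$ of the previous $\min(m,t-1)$ features. The *cell rule* takes the empirical $(1-\alpha)$-quantile of the residuals at the latest $4^{j_t}$ visits to that cube. If no depth qualifies, it sets $j_t=-1$ and $q_t=0$.

**Theorem 2 (Conditional coverage of the cell rule).** *Under Assumption 1(i), for $m\le T$, the cell rule has pool $m$ and satisfies $\mathcal R_2\le C\varepsilon_{\rm sim}$.*

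No design density or lower bound on an effective sample size is needed.

### 4.5 Lower bounds

A hard feature path must be produced by an actual stream. The following windows do this.

Let $\omega_b$ be the Fourier frequency nearest to $(b-\tfrac12)\pi/K$, the middle of band $b$. Put

$$
\vartheta=\vartheta_1,\qquad \rho_0=\frac{\varepsilon_{\rm rec}}L,\qquad \nu=\frac1{\rho_0\ell}=\frac{\varepsilon_{\rm rec}^2}{\log\ell},\qquad v_j=16K\cos\omega_Kj .
$$

For amplitudes $a\in[1,2]^d$ and $0\le j<\ell$ define

$$
y_j(a)=\sum_{b=1}^da_b\cos\omega_bj+\cos\vartheta j+\cos(\vartheta+\nu)j,\qquad
w^{k,a}_j=v_j+y_j(a)\mathbf 1\{j<k\}.
$$

The tone $v$ fixes the normalisation and the amplitudes $a$ steer the feature. The last two tones beat at the edge between the first two bands. Call $k$ *active* if $\ell/4\le k\le\ell/2$ and $\sin\nu k\ge\tfrac12$.

**Lemma 3 (Steering and fast motion).**

*(a) For $\ell/4\le k\le\ell/2$, $\ \|a-a'\|\le C\|\Phi(w^{k,a})-\Phi(w^{k,a'})\|$.*

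*(b) For every $a$ and active $k$, at most $C\varepsilon_{\rm rec}^{-2}$ active indices $k'$ satisfy $\|\Phi(w^{k',a})-\Phi(w^{k,a})\|\le\sqrt K\rho_0$.*

*(c) Let $2\le r\le2h$ and $\ell/4+r\le k\le\ell/2$. Put $w_j=v_j+\cos(\vartheta j)\mathbf 1\{j<k\}$ and $u_j=\sin(\vartheta j)\mathbf 1\{k-r\le j<k\}$. Then $\langle P_1w,u\rangle\ge c\,r\log\ell$.*

Motion at speed $1/\ell$ would give only $C\varepsilon_{\rm rec}^{-2}\log\ell$ in part (b). The beat adds a sideways oscillation that is faster by a factor $\log\ell$, while the growing energy of the window keeps the path from retracing itself.

**Theorem 3 (Lower bounds).** *Let the supremum run over streams and forecasters that satisfy Assumptions 1 and 2.*

*(a) Every residual-only method has $\sup\mathcal R_1\ge c\,\varepsilon_{\rm rec}$.*

*(b) For $\ell\le m\le T$, every method with pool $m$ has $\sup\mathcal R_1\ge c\min\{\varepsilon_{\rm rec},\varepsilon_{\rm sim}\}$.*

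In the hard streams the forecast is the true conditional mean, so better point forecasting does not remove the difficulty.

### 4.6 The break-even pool

The interval score of radius $q$ is $\mathrm{IS}_t(q)=2q+\frac2\alpha(R_t-q)^+$. Let $q_t^*$ be the $(1-\alpha)$-quantile of $F_t$. Under Assumption 2, define the excess score in units of the residual scale by

$$
\mathcal S=\frac1{\eta T}\sum_{t=1}^T\mathbb E\{\mathrm{IS}_t(q_t)-\mathrm{IS}_t(q_t^*)\}.
$$

An empty interval is scored as $q_t=0$.

**Theorem 4 (Minimax rates).** *Let $\ell\le m\le T$ and $p\in\{1,2\}$. Over the model of Assumption 1,*

$$
\inf_{\text{residual-only}}\sup\mathcal R_p\asymp\varepsilon_{\rm rec},\qquad
\inf_{\text{pool }m}\sup\mathcal R_p\asymp\varepsilon_{\rm rec}\min\Bigl\{1,\Bigl(\frac{m_*}m\Bigr)^{1/(K+1)}\Bigr\}.
$$

*Over the model of Assumptions 1 and 2, the same statements hold for $\mathcal S$ with both rates squared.*

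*Proof.* By (1) and (2), $\varepsilon_{\rm sim}/\varepsilon_{\rm rec}=(m_*/m)^{1/(K+1)}$. The claims for $\mathcal R_p$ follow from Theorem 1(a) with $\gamma=0$, Theorem 2 and Theorem 3, since $h\le\ell\le m$.

The conditional expected excess score is $\frac2\alpha\int_{q_t^*}^{q_t}\{F_t(r)-F_t(q_t^*)\}\,dr$. The density lies between $1/(\kappa\eta)$ and $\kappa/\eta$. For $q_t\in[0,\eta]$ the excess is therefore between $\eta e_t^2/(\kappa\alpha)$ and $\kappa\eta e_t^2/\alpha$, and the lower estimate persists for $q_t>\eta$. Both rules used for the upper bounds return values in $[0,\eta]$. ∎

### 4.7 Summary of what is proved

| Methods | Minimax coverage error | Attained by | Lower bound |
|---|---|---|---|
| Residual-only, any memory | $\varepsilon_{\rm rec}$ | ACI | Theorem 3(a) |
| Any use of features, $\ell\le m\le m_*$ | $\varepsilon_{\rm rec}$ | ACI | Theorem 3(b) |
| Any use of features, $m>m_*$ | $\varepsilon_{\rm sim}$ | cell rule | Theorem 3(b) |

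## 5 Discussion and limitations

**What the results show.** Below $m_*$, the Lipschitz model cannot justify a better rate for spectral weighting than for ACI. This applies to every redesign of the weights or the gate. The obstacle lies in the features: they move slowly enough for recency to work, and they have enough dimensions to avoid returning.

**Limits of the results.**

- *Constants.* The rates are exact up to constants that have not been computed, and hold for large $\ell$. They do not decide differences of a few per cent or predict the outcome on a given data set.
- *Worst case.* The hard streams are designed sums of tones with small noise.
- *Model.* Assumption 1(i) excludes effects that the band powers miss, such as the hour of day.
- *Tuning.* The upper bounds use $L$. The rate above $m_*$ is proved for the cell rule and not for the Gaussian kernel of DASC.

**What would change the conclusion.** Suppose the features stay on a fixed set that meets $O(2^jL)$ cubes of each depth $j$, such as a curve traced by recurring regimes. The proof of Theorem 2 then applies with $d=1$ and gives the rate $(L/m)^{1/3}$, which is below $\varepsilon_{\rm rec}$ for all $m\ge\ell$. A case for spectral weights at moderate pools can thus rest on recurrence, but not on the Lipschitz condition alone.

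## 6 Conclusion

In the Lipschitz model for sliding band powers, tuned ACI is minimax rate-optimal among all methods until the pool reaches order $L^{2(K-2)/3}(\ell/\log\ell)^{(K+1)/3}$. Beyond that size, similarity weighting reduces the worst-case coverage error by a factor of order $(m/m_*)^{1/(K+1)}$, and no method reduces it by more.

## Appendix A. Proofs

The matrix $P_b$ is circulant. Its eigenvalue is $1$ at the frequency indices $\pm k$ with $k\in B_b$, except that it is $2$ when $k=\ell/2$. The other eigenvalues are $0$. Hence $Q_b$ is unchanged by cyclic shifts and by adding a constant, and $\sum_bQ_b(W_t)\ge\ell V_t$. The entries of $\sum_bP_b-I$ are at most $2/\ell$ in modulus.

The entries of $P_b$ are $p_b(i-j)$, where $p_b(0)\le1$ and, for $s\notin\ell\mathbb Z$,

$$
p_b(s)=\frac{\sin\vartheta_bs-\sin\vartheta_{b-1}s}{\ell\sin(\pi s/\ell)},\qquad |p_b(s)|\le\frac1{|s|_\ell}. \tag{3}
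$$

Here $|s|_\ell$ is the distance from $s$ to $\ell\mathbb Z$.

For $n$ independent uniform variables, the Kolmogorov distance $D$ satisfies $\mathbb P\{D>z\}\le2e^{-2nz^2}$ (Massart, 1990). So $\mathbb ED^2\le C/n$ and $\mathbb ED^8\le C/n^4$.

If $q$ is the $(1-\beta)$-quantile of an empirical distribution function $\widehat F$, with $\beta\in(0,1)$, then $\widehat F(q^-)\le1-\beta\le\widehat F(q)$. For every continuous $G$ this gives

$$
|G(q)-(1-\beta)|\le\|\widehat F-G\|_\infty. \tag{4}
$$

### Proof of Lemma 1

Place $Y_i$ at position $i\bmod\ell$. Let $w$ be the window $W_t$ so arranged, with $Y_{t-1}$ subtracted from each entry. Let $J$ be the positions of $t,\dots,t+n-1$. Let $\Delta$ have entries $Y_i-Y_{i-\ell}$ at these positions and zero elsewhere.

The window $W_{t+j}$ corresponds to $w+\Delta^{(j)}$, where $\Delta^{(j)}$ keeps the first $j$ of these entries. By (3) and $\|P_b\|\le2$,

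$$
|Q_b(W_{t+j})-Q_b(W_t)|=|\langle P_b\Delta^{(j)},\Delta^{(j)}+2w\rangle|
\le4\|\Delta\|^2+2\|w\mathbf 1_J\|^2+2\sum_{i\in J,\,i'\notin J}\frac{|\Delta_i||w_{i'}|}{|i-i'|_\ell}.
$$

The right side does not depend on $j$. At most $2\min(s,n)$ pairs $(i,i')$ are at distance $s$, and $\sum_{s\le\ell}\min(s,n)/s\le n\log(e\ell/n)$. Each product of two entries has $L^2$ norm at most $M^2\varsigma^2$. So the right side has $L^2$ norm at most $10M^2\varsigma^2n\log(e\ell/n)$.

Normalisation gives $\|\Phi(w')-\Phi(w)\|\le2\|A(w')-A(w)\|/\|A(w)\|$. The bands have comparable sizes, so

$$
\|\Phi(w')-\Phi(w)\|\le C\,\frac{\sum_b|Q_b(w')-Q_b(w)|}{\sum_bQ_b(w)}. \tag{5}
$$

On $\{V_t\ge\varsigma^2\}$ the denominator is at least $\ell\varsigma^2$. The complementary event adds at most $2/\ell$ to the $L^2$ norm. ∎

### Proof of Theorem 1

Write $\varepsilon=\varepsilon_{\rm rec}$. Since $Lh\log(e\ell)/\ell\le C\varepsilon$, repeated use of Lemma 1 gives, for all $t,n\ge1$,

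$$
\Bigl\|\,L\max_{t\le i,i'\le t+n}\|S_i-S_{i'}\|\,\Bigr\|_{L^2}\le C\varepsilon\lceil n/h\rceil. \tag{6}
$$

In case (a) put $G_t=F_t$ and read $\kappa$ as $1$. In case (b) let $G_t$ be the average of $F_i$ over the pool, with $G_1=F_1$.

*Sampling error.* Cut the pool into runs of between $h$ and $2h$ consecutive times, or leave it whole if it is shorter than $h$. Apply Lemma 2 and (6) on each run and average. For $t\ge2$, the empirical distribution function of the pool then satisfies $\mathbb E\|\widehat F_t-G_t\|_\infty^2\le C(\varepsilon^2+1/t)$.

Put $\xi_t=1-G_t(q_t)-\alpha_t$. If $\alpha_t\in(0,1)$, use (4). Otherwise $|\xi_t|\le\gamma\le\varepsilon^2$. Since $|\xi_1|\le1$, for every $t$

$$
\mathbb E\xi_t^2\le C(\varepsilon^2+1/t). \tag{7}
$$

*The ideal level.* Put $\beta_t=1-G_t(q_t^*)$. The measures $dF_t$ and $dG_t$ are within a factor $\kappa$ of each other. Hence $\beta_t\in[\alpha/\kappa,\kappa\alpha]$ and

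$$
e_t=-\lambda_t(\alpha_t-\beta_t+\xi_t)\qquad\text{for some }\lambda_t\in[1/\kappa,\kappa]. \tag{8}
$$

Let $t_i=1+ih$. We claim that

$$
\|\beta_t-\beta_{t_i}\|_{L^2}\le C\varepsilon\qquad(t_i\le t\le t_{i+1}). \tag{9}
$$

In case (a), $\beta_t\equiv\alpha$. In case (b), the identity $F_t(q_t^*)=F_{t_i}(q_{t_i}^*)$ gives

$$
|\beta_t-\beta_{t_i}|\le\|G_t-G_{t_i}\|_\infty+\kappa L\|S_t-S_{t_i}\|.
$$

Estimate (6) controls the second term, and also the first when $i=0$. The difference $G_{s+1}-G_s$ equals $(F_s-G_s)/s$ for $s\le m$ and $(F_s-F_{s-m})/m$ for $s>m$. For $s\ge h$, (6) bounds its supremum in $L^2$ by $C\varepsilon/h$. Summing at most $h$ differences proves (9).

*Contraction.* On block $i$ put $z_t=\alpha_t-\beta_{t_i}$ and $\zeta_t=\xi_t+\beta_{t_i}-\beta_t$. By (8),

$$
\mathbb E[\alpha-E_t\mid\mathcal H_{t-1}]=e_t=-\lambda_t(z_t+\zeta_t).
$$

Projection does not increase the distance to $\beta_{t_i}$. Using $-2z(z+\zeta)\le-z^2+\zeta^2$ together with (7) and (9),

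$$
\mathbb Ez_{t+1}^2\le(1-\gamma/\kappa)\,\mathbb Ez_t^2+\gamma\kappa\,\mathbb E\zeta_t^2+\gamma^2
\le(1-\gamma/\kappa)\,\mathbb Ez_t^2+C\gamma(\varepsilon^2+1/t). \tag{10}
$$

In case (a) the reference level never changes and $z_1=0$. If $\gamma=0$, then $z_t\equiv0$. Otherwise sum (10) over $t$. In either event,

$$
\sum_{t\le T}\mathbb Ez_t^2\le C\{\varepsilon^2T+\log(eh)\}. \tag{11}
$$

In case (b), let $u_i$ be $\mathbb Ez_t^2$ at the start of block $i$, so that $u_0=0$. Let $s_i$ be the sum of the last term of (10) over the block. Then $s_0\le C\varepsilon^2\log(eh)$, and $s_i\le C\varepsilon^2$ for $i\ge1$.

Within the block $\mathbb Ez_t^2\le u_i+s_i$, and at its end the bound is $e^{-1/\kappa}u_i+s_i$. Change the reference level using (9) and $(x+y)^2\le e^{1/(2\kappa)}x^2+Cy^2$. This gives

$$
u_{i+1}\le e^{-1/(2\kappa)}u_i+C(s_i+\varepsilon^2).
$$

Sum over the at most $2T/h$ blocks and multiply by $h$ to obtain (11) again.

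Finally, $e_t^2\le2\kappa^2(z_t^2+\zeta_t^2)$ and $\log(eh)/T\le C\log\ell/\ell\le C\varepsilon^2$. ∎

### Proof of Theorem 2

Write $\varepsilon=\varepsilon_{\rm sim}$, so that $\varepsilon^{d+2}=L^d/m$. We may assume $\varepsilon\le1$.

*How often each depth is used.* At most $C(2^jL)^d$ cubes of depth $j$ meet the unit sphere or the origin. Split $\{1,\dots,T\}$ into at most $2T/m$ runs of length at most $m$. If $j_t=j$, then within its run $t$ is among the first $4^{j+1}$ visits to its cube of depth $j+1$. On every path, the fraction of times with $j_t=j$ is therefore at most

$$
f_j=\min\{1,\ C(2^j\varepsilon)^{d+2}\}.
$$

*The error at one depth.* Fix $j\ge0$. Let $J_t$ be the latest $4^j$ visits before $t$ to the depth-$j$ cube of $S_t$. Put $D_t=D(J_t)$, or $D_t=0$ if there are fewer visits.

Each time $s$ is the earliest element of $J_t$ for at most one $t$. Visit times are predictable. Given $\mathcal H_{s-1}$, the variables $U_i$ at $s$ and at the next $4^j-1$ visits to the same cube are therefore independent uniforms; complete them with fresh uniforms if the visits stop. Indexing by $s$ gives $\sum_{t\le T}\mathbb ED_t^8\le CT2^{-8j}$.

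On $\{j_t=j\}$, Lemma 2 and (4) give $|e_t|\le D_t+\sqrt K2^{-j}$. By Hölder's inequality,

$$
\frac1T\sum_{t\le T}\mathbb E\bigl[e_t^2\mathbf 1\{j_t=j\}\bigr]\le C\,4^{-j}f_j^{3/4}.
$$

This also holds for $j=-1$, because $|e_t|\le1$. Since $3(d+2)/4>2$, the bounds decay geometrically on both sides of $2^j=1/\varepsilon$. Their sum is at most $C\varepsilon^2$. ∎

### Proof of Lemma 3

We have $\vartheta_b=b\pi/K+O(1/\ell)$, $\nu\le1/\log\ell$ and $\nu\ell\ge(\ell/\log\ell)^{1/3}\ge\ell^{1/4}$. All tone frequencies lie in $[c,\pi-c]$. Any two are at least $c$ apart, except the pair $\vartheta$, $\vartheta+\nu$. A sum of $\cos(\phi j+\psi)$ over consecutive $j$ is $O(1/\operatorname{dist}(\phi,2\pi\mathbb Z))$.

Let $\chi_j=\cos(\omega j)\mathbf 1\{j<k\}$, where $\omega$ is a tone frequency at distance at least $c$ from both edges of band $b$. Then

$$
\bigl\|P_b\chi-\mathbf 1\{\vartheta_{b-1}<\omega<\vartheta_b\}\,\chi\bigr\|=O(1). \tag{12}
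$$

Indeed, the matrix applied to $\chi$ in (12) has bounded eigenvalues, which vanish within distance $c$ of $\pm\omega$. At the other frequencies the Fourier sum of $\chi$ is $O(1)$. Parseval's identity gives (12).

Because $K\ge3$, every tone of $y$ lies outside band $K$ and away from its edges. Also $P_Kv=v$ and $\langle P_Kx,x\rangle\le\|P_Kx\|^2$ for all $x$. Hence

$$
Q_K(w^{k,a})=\|v\|^2+O(1)=128K^2\ell+O(1). \tag{13}
$$

All $Q_b$ are $O(\ell)$, so $\Phi_K\ge c$ on these windows. The ratio vector $X=(Q_b/Q_K)_{b\le d}$ is therefore a $C$-Lipschitz function of $\Phi$ on them.

*(a)* Let $\chi^b$ be the truncated tone of frequency $\omega_b$. By (12), for $b\le d$ and $b'\le K$,

$$
\frac{\partial Q_{b'}}{\partial a_b}=2\langle P_{b'}\chi^b,w^{k,a}\rangle=\mathbf 1\{b=b'\}\,a_bk+O(\sqrt\ell).
$$

The Jacobian of $a\mapsto X$ is thus a diagonal matrix with entries at least $c$, plus $O(\ell^{-1/2})$. Integration along a segment gives $\langle X(a)-X(a'),a-a'\rangle\ge c\|a-a'\|^2$, which proves (a).

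*(b)* Fix $a$ and write $Q_b(k)=Q_b(w^{k,a})$. By (13) and the Lipschitz property of $X$, each index $k'$ being counted satisfies

$$
|Q_b(k')-Q_b(k)|\le C\rho_0\ell+O(1)=O(1/\nu)\qquad\text{for every }b. \tag{14}
$$

The Fourier sums of $w^{k,a}$ at $0$ and $\pi$ are $O(1)$ whenever these are Fourier frequencies. So

$$
\sum_bQ_b(k)=\|w^{k,a}\|^2+O(1)=\|v\|^2+\frac k2(\|a\|^2+2)+O(1/\nu).
$$

With (14) this forces $|k'-k|=O(1/\nu)$. Thus $k'$ lies in one of $O(1)$ runs of consecutive active indices. It remains to count within one run.

Since $P_1v=0$, for $\ell/4\le j\le\ell/2$,

$$
Q_1(j+1)-Q_1(j)=2y_j\sum_{s=1}^jp_1(s)y_{j-s}+O(1). \tag{15}
$$

By (3), $p_1(s)=\sin(\vartheta s)/(\pi s)+O(1/\ell)$ for $1\le s\le\ell/2$. Splitting at $s=1/|\phi|$ and summing by parts gives the classical estimates, uniform in $n\ge1$ and $|\phi|\le\pi$,

$$
\sum_{s\le n}\frac{\sin\phi s}s=O(1),\qquad
\sum_{s\le n}\frac{\cos\phi s}s=\log\min\{n,1/|\phi|\}+O(1).
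$$

Expanding the products of sinusoids yields, for each tone frequency $\omega$ and $1\le n\le\ell/2$,

$$
\sum_{s=1}^np_1(s)\cos\omega(j\mp s)=\pm\frac{\sin\omega j}{2\pi}\log\min\Bigl\{n,\frac1{|\omega-\vartheta|}\Bigr\}+O(1). \tag{16}
$$

Only the two edge tones contribute more than $O(1)$. So (15) equals

$$
\frac{y_j}\pi\bigl\{\log\ell\,\sin\vartheta j+\log(1/\nu)\sin(\vartheta+\nu)j\bigr\}+O(1).
$$

Expand $y_j$. The terms of frequency $\nu$ add up to $-\frac1{2\pi}\log(\nu\ell)\sin\nu j$. Every other term is a sinusoid of amplitude $O(\log\ell)$ whose frequency is bounded away from $2\pi\mathbb Z$, so its partial sums are $O(\log\ell)$.

For counted indices $k'<k''$ in one run, it follows that

$$
Q_1(k')-Q_1(k'')\ge\Bigl(\frac{\log\ell}{16\pi}-C\Bigr)(k''-k')-C\log\ell .
$$

By (14) the left side is $O(1/\nu)$. Hence $k''-k'\le C/(\nu\log\ell)+C\le C\varepsilon_{\rm rec}^{-2}$.

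*(c)* Take $k-r\le j<k$. Apply (16) with $\omega=\vartheta$ to the entries before $j$ and to those after $j$. This gives

$$
(P_1w)_j=\frac{\sin\vartheta j}{2\pi}\log\frac\ell{k-j}+O(1).
$$

Here $k-j\le2h\le\ell^{3/4}$. The sum of $\sin^2\vartheta j$ over $r\ge2$ consecutive indices is at least $cr$. Multiply by $u_j$ and sum. ∎

### Proof of Theorem 3

We bound the average risk under a prior. By conditioning on its randomisation, we may take the method to be deterministic.

**Signals.** For $i\ge0$, *sweep $i$* consists of the times $2\ell i+1+j$ with $0\le j<\ell$. At least $T/(3\ell)$ sweeps are complete by time $T$.

Outside the sweeps the signal is $x_t=v_{t-1}$. At position $j$ of a sweep it is $x_t=v_{t-1}+y_j$, for values $|y_j|\le2K$ chosen below. The signal window at position $k$ of a sweep is then a cyclic shift of $(v_j+y_j\mathbf 1\{j<k\})_{0\le j<\ell}$. Write $\bar S_t$ for the feature of the signal window at time $t$.

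**Residual laws.** Fix $\rho\le\rho_0$ and a grid of cubes of side $\rho$ in $\mathbb R^K$. The *core* of a cube is the concentric cube of side $\rho/4$. Give each cube $\Gamma$ that meets the unit ball a sign $\theta_\Gamma$, and put

$$
g(s)=\theta_\Gamma\min\{1,\ 4\operatorname{dist}(s,\partial\Gamma)/\rho\}\qquad(s\in\Gamma).
$$

This function is $4/\rho$-Lipschitz. With $\delta=c_0L\rho$, $c_0\le1/6$, and $\eta=c_1\rho\le1$, define

$$
F(\eta z\mid s)=z+\delta g(s)\,z(1-z),\qquad 0\le z\le1 .
$$

Let $\widehat f_t=x_t$, and $Y_t=x_t$ for $t\le0$. For $t\ge1$ let $Y_t=x_t\pm R_t$, with a fair sign and $R_t$ drawn from $F(\cdot\mid S_t)$.

Assumption 1(i) holds because $\delta/\rho\le L$. Assumption 2 holds because the densities lie between $(1-\delta)/\eta$ and $(1+\delta)/\eta$. Also $|Y_t|\le20K$ and $\sqrt{V_t}\ge8\sqrt2K-2K-1\ge8K$. So Assumption 1(ii) holds with $\varsigma=8K$ and $M=5$.

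The noise changes each $Q_b$ by $O(\eta\ell)$. By (5), a small $c_1$ ensures

$$
\|S_t-\bar S_t\|\le\rho/8\qquad\text{for all }t. \tag{17}
$$

If $\bar S_t$ lies in the core of $\Gamma$, then $g(S_t)=\theta_\Gamma$. If it lies anywhere in a cube of sign $-1$, then $g(S_t)\le\frac12$.

Three facts are used in both parts.

1. *Testing.* Let $z_0$ solve $z+\frac34\delta z(1-z)=1-\alpha$, so that $(1-\alpha)/2\le z_0\le1-\alpha$. Decide between $g(S_t)=1$ and $g(S_t)\le\frac12$ by choosing the first exactly when $q_t<\eta z_0$. A wrong decision forces $|e_t|\ge\delta\alpha(1-\alpha)/8$.
2. *Information.* Given the parameters and the past, the law of $Y_t-x_t$ has density ratio in $[1-\delta,1+\delta]$ to the uniform law on $[-\eta,\eta]$. Its Kullback–Leibler divergence from that law is at most $\delta^2$. By the chain rule and convexity, $n$ consecutive errors have mutual information at most $n\delta^2$ with the parameters. The same bound holds conditionally on the earlier history and on any of the parameters.
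3. *Error probability.* By Pinsker's inequality, a test for a fair sign from data with mutual information $\iota$ errs with probability at least $\frac12-\sqrt{\iota/2}$.

**Part (a).** In each sweep, pack the positions in $[\ell/4,\ell/2-1]$ with disjoint blocks of length $2h$. Put

$$
y_j=\cos\vartheta j+\sigma_j\sin\vartheta j,
$$

where $\sigma_j$ is an independent fair sign on each block and is zero off the blocks. Take the grid shift uniform and the cube signs fair, all independently.

Mark position $k$ if $k-r$ is the start of a block for some $h<r\le2h$. Each sweep has at least $\ell/16$ marked positions, so at least $T/48$ times up to $T$ are marked.

At a marked time the signal window is $w+w'+\sigma u$. Here $w$ and $u$ are as in Lemma 3(c), $\sigma$ is the sign of the current block, and $w'$ collects the earlier blocks of the sweep. The law of $w'$ is symmetric, so $\langle P_1w',u\rangle\ge0$ with probability at least $\frac12$. On that event, the two choices of $\sigma$ give values of $Q_1$ that differ by

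$$
4\langle P_1(w+w'),u\rangle\ge c\,r\log\ell .
$$

The two values of $\sum_bQ_b$ are of order $\ell$. They differ by $O(r)$, because $\sum_bP_b-I$ has entries $O(1/\ell)$. So the two shares $Q_1/\sum_bQ_b$ differ by at least $ch\log\ell/\ell\ge c\rho_0$.

This share is a Lipschitz function of $\Phi$. Take $\rho$ to be a small constant multiple of $\rho_0$. On the event above, the two possible features $\bar S^+$ and $\bar S^-$ are then more than $\sqrt K\rho$ apart and lie in different cubes.

With probability at least $4^{-K}/8$, therefore, $\bar S^+$ lies in a core of sign $+1$ and $\bar S^-$ lies in a cube of sign $-1$. This event does not involve $\sigma$. Condition on all parameters except $\sigma$, and on the stream before the block. The sign $\sigma$ is still fair.

The method sees at most $2h$ further residuals. By fact 2, their mutual information with $\sigma$ is at most $2h\delta^2\le4c_0^2\le\frac18$. Facts 1 and 3 give $\mathbb E|e_t|\ge c\delta\ge c\,\varepsilon_{\rm rec}$ at every marked time. This proves (a).

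**Part (b): choice of the signal.** Let $\varepsilon=\min\{\varepsilon_{\rm rec},\varepsilon_{\rm sim}\}$ and $\rho=\varepsilon/L$, so that $\delta=c_0\varepsilon$. Then

$$
\ell\le m\le\rho^{-d}\varepsilon^{-2}\le\rho^{-(d+2)}.
$$

Put $N=\lceil\rho^{-d}\varepsilon^{-2}/\ell\rceil$ and $n=2\ell N$. Since $d\ge2$,

$$
m+\ell\le n,\qquad n\rho^d\le4\varepsilon^{-2},\qquad n\varepsilon^2\ge\rho^{-d}\ge m^{1/2}. \tag{18}
$$

Draw $a^{(0)},\dots,a^{(N-1)}$ independently and uniformly from $[1,2]^d$. In sweep $i$ use $y_j=y_j(a^{(i\bmod N)})$. Call the sets $\{pn+1,\dots,(p+1)n\}$, $p\ge0$, *periods*.

Mark the active positions of each sweep. Since $\nu\to0$ and $\nu\ell\to\infty$, about a third of $[\ell/4,\ell/2]$ is active. Again at least $T/48$ times up to $T$ are marked.

For a marked time $t$, count the marked times $t'$ of its period with $\|\bar S_{t'}-\bar S_t\|\le\sqrt K\rho$. By Lemma 3(b), its own sweep contributes at most $C\varepsilon_{\rm rec}^{-2}\le C\varepsilon^{-2}$. By Lemma 3(a), a time in another sweep contributes with probability at most $C\rho^d$. By (18), the expected count is at most $\tau/2$ for some $\tau=C\varepsilon^{-2}$.

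Shift the grid uniformly and independently. Call a marked time *good* if its count is at most $\tau$ and $\bar S_t$ lies in a core. By Markov's inequality, each marked time is good with probability at least $4^{-K}/2$.

Fix amplitudes and a grid for which the set $\mathcal T$ of good times up to $T$ has at least $4^{-K}T/96$ elements. Within one period, each cube contains $\bar S_t$ for at most $\tau$ good times.

**Part (b): the information bound.** The signal is now fixed, and the cube signs $\theta$ are independent and fair. Let $Z_p$ consist of the register at the start of period $p$, the observations of that period up to time $T$, and the $m+\ell$ observations before it. Every $q_t$ in the period is a function of $Z_p$.

For $p=0$ the register and the earlier observations are deterministic. There are at most $T/n$ later periods, and the register has entropy at most $m^{1/3}$. Fact 2 and (18) give

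$$
\sum_p\mathrm I(\theta;Z_p)\le T\delta^2+\frac Tn\bigl(n\delta^2+m^{1/3}\bigr).
$$

The signs are independent, so $\sum_\Gamma\mathrm I(\theta_\Gamma;Z_p)\le\mathrm I(\theta;Z_p)$. For a good time $t$ in period $p$ and cube $\Gamma$, put $\iota_t=\mathrm I(\theta_\Gamma;Z_p)$. Each pair $(p,\Gamma)$ occurs at most $\tau$ times, so by (18)

$$
\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\iota_t\le C\varepsilon^{-2}\Bigl(2\delta^2+\frac{m^{1/3}}n\Bigr)\le C\bigl(c_0^2+m^{-1/6}\bigr).
$$

The constant does not depend on $c_0$. The right side is therefore at most $\frac18$ once $c_0$ is small and $\ell_0$ is large.

At a good time, $g(S_t)=\theta_\Gamma$ by (17). By fact 3 and Jensen's inequality, the test of fact 1 errs with average probability at least $\frac14$ over $\mathcal T$. The prior average of $\mathcal R_1$ is thus at least

$$
\frac{|\mathcal T|}T\cdot\frac14\cdot\frac{\delta\alpha(1-\alpha)}8\ge c\,\varepsilon .
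$$

This proves (b). ∎
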